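# Solving Perturbed MDPs: The Exact Accuracy of Polynomial-Time Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** No-regret methods for Robust MDPs rely on an oracle that maximizes accumulated value plus a random linear function of the policy. We determine how accurate such an oracle can be in polynomial time when there is one known tabular environment. If the distribution mismatch coefficient is $K$, the best additive error is $(\sqrt K-1)/(\sqrt K+1)$ times the range of the perturbation. A linear program attains this error. No smaller constant is possible unless NP = RP, even for exponential noise drawn after the MDP is fixed. The constant comes from a formula for general convex penalties, which we also evaluate for weight decay. Without a bound on the mismatch, ignoring the penalty is optimal among efficient oracles, even with two actions.

## 1 Introduction

A reinforcement learning agent trained under one transition model may fail under another. Robust Markov Decision Processes (MDPs) address this by scoring a policy against the worst model in an uncertainty set (Iyengar, 2005). Guha (2024) proposed solving them as a repeated game between a policy player and an environment player. The policy player runs Follow the Perturbed Leader (FTPL). In each round it asks an oracle to maximize the sum of past value functions plus $\langle\sigma,\pi\rangle$, where $\sigma$ is exponential noise.

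The oracle's additive error enters the resulting $O(T^{-1/2})$ guarantee directly. Guha argues that Projected Gradient Descent drives this error to zero, because the perturbed objective is gradient-dominated with the distribution mismatch coefficient as its constant. A stronger form of gradient-dominance is claimed for the regularized objective $V^\pi-\|\pi\|_2^2$.

Planning against several models at once is known to be hard. This leaves open whether the perturbation itself has a cost. We isolate that question by letting the uncertainty set be a single point, so that the unperturbed problem is a linear program.

The perturbation does have a cost, and we compute it exactly. The value counts a state in proportion to how often it is visited, while the noise counts every state once. A planner can therefore collect noise cheaply in rarely visited states, and it gains by concentrating its visits elsewhere. Choosing where to concentrate them is a hard combinatorial problem, and the mismatch coefficient determines how much is at stake.

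**Contributions.** Write
$$c_1(K)=\frac{\sqrt K-1}{\sqrt K+1},\qquad c_2(K)=\left(\frac{K-1}{K+\sqrt{2K-1}}\right)^2 .$$

1. We give a polynomial-time oracle for convex penalties that separate over states. Its error is at most $c_1(K)$ times the range of a linear perturbation, and at most $c_2(K)$ times the range of a weight decay term (Theorem 4.5).
2. We prove matching lower bounds as the number of actions grows, for every discount factor $\gamma$ and every $K>1/(1-\gamma)$. They cover all convex penalties (Theorem 5.4) and the random noise of FTPL (Theorem 5.5).
3. When the mismatch is unrestricted, we show that ignoring the penalty is optimal for every fixed number of actions (Theorem 6.1). We also obtain the threshold $c_1(K)$ for the environment player's perturbed oracle (Corollary 6.2).

## 2 Related Works

**Robust MDPs.** Evaluating a policy over a non-rectangular polytope is NP-hard (Wiesemann et al., 2013), as is optimizing a weighted sum of values over several models (Steimle et al., 2021). The closest negative results are those of Li (2025) and Kitamura et al. (2026), who exhibit suboptimal local optima and prove hardness for finite uncertainty sets. All of these constructions use more than one transition kernel. Banijamali et al. (2019) prove hardness in a single MDP by restricting the policy to mixtures of given base policies. We use one kernel and allow every stationary policy.

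**Regularized MDPs.** A penalty charged on each visit can be absorbed into the reward, which preserves dynamic programming and gradient-dominance (Geist et al., 2019; Bhandari & Russo, 2019). Agarwal et al. (2021) use a log barrier charged once per state, but compare against the unregularized optimum. We know of no earlier approximation threshold for the penalized objective itself.

**No-Regret Learning.** Hazan & Koren (2016) show that an unperturbed optimization oracle does not suffice for efficient online learning. Agarwal et al. (2019) show that a linearly perturbed oracle does, and suggest that the linear term should not make the oracle harder. Suggala & Netrapalli (2020) obtain the $T^{-1/2}$ rate in that model. Tabular planning turns out to be a case where the linear term takes the oracle from polynomial time to NP-hardness.

**Techniques.** Our hard instances resemble concave-cost flow problems, whose NP-hardness is classical (Guisewite & Pardalos, 1991). The relaxation uses the endpoint convexification of McCormick (1976) and Tawarmalani & Sahinidis (2001). The reduction attaches independent sets of points to labels, following Feige (1998). Barman et al. (2021) use this approach to obtain exact thresholds for concave coverage. The number $c_1(K)$ is Birkhoff's (1957) contraction coefficient $\tanh(\frac14\ln K)$.

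## 3 Preliminaries

### 3.1 Notation

An MDP has a finite state set $\mathcal S$, $A\ge2$ actions, a kernel $P$, rewards $R(s)\in[0,1]$, a discount $\gamma\in(0,1)$ and an initial distribution $\mu$. All data are rational, and $\mu$ has full support except in Section 6.1. A policy assigns to each state a point $\pi_s$ of the action simplex $\Delta$. Its occupancy and value are
$$d^\pi(s)=\sum_{i\ge0}\gamma^i\Pr(s_i=s),\qquad V^\pi=\sum_s d^\pi(s)R(s).$$

The *load* of a state and the *mismatch* of a policy are
$$\ell^\pi(s)=d^\pi(s)/\mu(s)\ge1,\qquad \mathcal K(\pi)=\max_s\ell^\pi(s)\ge\frac1{1-\gamma}.$$
Guha's gradient-dominance constant is $\mathcal K(\pi^*)$ for an optimal policy $\pi^*$. We call an MDP *$K$-covered* if $\mathcal K(\pi)\le K$ for every policy.

For a nonnegative vector $q$, let $|q|$ be the sum of its entries. Let $H_j=\sum_{i\le j}1/i$.

### 3.2 The Oracle Problem

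A *penalty* is a continuous convex function $\Omega:\Delta\to\mathbb R$. Its range is $\omega(\Omega)=\max\Omega-\min\Omega$, and its conjugate is $\Omega^*(r)=\max_{p\in\Delta}\{\langle r,p\rangle-\Omega(p)\}$.

**Definition 3.1.** Given an MDP, a weight $t>0$ and penalties $\Omega_s$, the oracle problem is to maximize
$$G(\pi)=tV^\pi-\sum_s\Omega_s(\pi_s).$$
The *error* of $\pi$ is $\max G-G(\pi)$. The *total range* is $\Lambda=\sum_s\omega(\Omega_s)$.

Round $t+1$ of FTPL against a single environment is the case $\Omega_s(p)=-\langle\sigma_s,p\rangle$, where the $\sigma_{s,a}$ are independent exponential variables of rate $\eta$. An algorithm accesses this noise by reading its binary digits. Weight decay is the case $\Omega_s(p)=\lambda\|p\|_2^2$.

Any maximizer of $V^\pi$ has error at most $\Lambda$. We ask what fraction of $\Lambda$ an efficient oracle must lose.

## 4 Constructing an Optimal Oracle

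In this section we measure the error of gradient methods and then construct a better oracle. All proofs are in the appendix.

### 4.1 Projected Gradient Descent

**Proposition 4.1.**

(a) In a $K$-covered MDP with differentiable penalties, every stationary point of $G$ has error at most $(K-1)\Lambda$.

(b) For every $\gamma$, $K>1/(1-\gamma)$ and $\varepsilon>0$, some $K$-covered instance with four states and linear penalties has a local maximum of error at least $(K-1-\varepsilon)\Lambda$.

(c) In some four-state MDP, $V^\pi-\|\pi\|_2^2$ has a local maximum of error greater than $2$.

A gradient-dominated objective has no suboptimal stationary point. Parts (b) and (c) are therefore counterexamples to the lemmas on perturbed and regularized objectives in Sections 5.3 and 6.3 of Guha (2024). The proofs there pull the largest occupancy ratio out of a sum that includes the penalty. That step fails because the terms have both signs and the penalty carries no occupancy factor.

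### 4.2 The Reweighting Gap

Fix $K>1$ and write $\ell_\theta=1-\theta+\theta K$. Imagine that a fraction $1-\theta$ of a state has load $1$ and plays $p$, while the rest has load $K$ and plays $p'$. A real state produces the same flow by playing the load-weighted average of $p$ and $p'$. It may pay a larger penalty for doing so.

**Definition 4.2.** The *reweighting gap* of a penalty is
$$\Gamma_K(\Omega)=\max_{\theta\in[0,1],\ p,p'\in\Delta}\left\{\Omega\!\left(\frac{(1-\theta)p+\theta Kp'}{\ell_\theta}\right)-(1-\theta)\Omega(p)-\theta\,\Omega(p')\right\}.$$

The same quantity measures what a planner gains by making loads unequal. This is why our upper and lower bounds meet.

**Lemma 4.3.** Let
$$J_\Omega(\theta,r)=(1-\theta)\Omega^*(r)+\theta\,\Omega^*(Kr)-\Omega^*(\ell_\theta r).$$
Then $\Gamma_K(\Omega)$ is the supremum of $J_\Omega(\theta,r)$ over rational $\theta\in(0,1)$ and rational vectors $r\ge0$.

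**Lemma 4.4.** If $\Omega$ is linear, then $\Gamma_K(\Omega)=c_1(K)\,\omega(\Omega)$. If $\Omega(p)=\lambda\|p\|_2^2$, then $\Gamma_K(\Omega)=c_2(K)\,\omega(\Omega)$.

### 4.3 The Algorithm

Our oracle lets every state split in this way and then merges the two parts. For $y\ge0$ define $\hat\Omega(y)=|y|\,\Omega(y/|y|)$, with $\hat\Omega(0)=0$. This is the perspective of $\Omega$, so it is convex.

**Algorithm 1.** Over nonnegative vectors $y_s,z_s\in\mathbb R^A$ with $|y_s|+|z_s|=1$, and with $q_s=\mu(s)(y_s+Kz_s)$, maximize
$$t\sum_sR(s)|q_s|-\sum_s\big[\hat\Omega_s(y_s)+\hat\Omega_s(z_s)\big]$$
subject to
$$|q_{s'}|=\mu(s')+\gamma\sum_{s,a}q_{s,a}P(s'\mid s,a)\quad\text{for all }s'.\tag{1}$$
Return $\hat\pi_s=q_s/|q_s|$.

**Theorem 4.5.** Suppose the penalties are Lipschitz, with values and subgradients computable in polynomial time. In time polynomial in the input size and $\log(1/\varepsilon)$, Algorithm 1 returns a policy with
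$$G(\hat\pi)\ge G(\pi)-\sum_s\Gamma_K(\Omega_s)-\varepsilon\qquad\text{whenever }\mathcal K(\pi)\le K.$$
For linear penalties the program is linear, and one may take $\varepsilon=0$.

If some maximizer of $G$ has mismatch at most $K$, the error is thus at most $c_1(K)\Lambda$ for every noise vector. For weight decay it is at most $c_2(K)\Lambda+\varepsilon$.

## 5 Matching Lower Bounds

We now show that these guarantees cannot be improved, even if *every* policy has mismatch at most $K$. Throughout, $\gamma\in(0,1)$ and $K>1/(1-\gamma)$ are fixed rationals. The parameters $t$ and $\eta$ may be any positive rational functions of $|\mathcal S|$, meaning rational-valued and computable in time polynomial in $|\mathcal S|$.

### 5.1 Tools for the Reduction

A Label Cover instance is a biregular bipartite graph $(U,U',E)$ with a map $\psi_e:[n]\to[n]$ on each edge. A labeling of the vertices satisfies $e=(u,v)$ if $\psi_e$ sends the label of $u$ to the label of $v$.

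**Theorem 5.1** (Arora et al., 1998; Raz, 1998; regular form from Feige, 1998)**.** For every $\delta>0$ there is an $n$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a $\delta$ fraction.

Fix $A\ge n$, a rational $\theta\in(0,1)$ with denominator $m$, and a rational vector $r\ge0$ in $\mathbb R^A$. Choose a rational constant $\kappa>0$ with
$$\kappa(1+K/\gamma)\le\tfrac12,\qquad 1+2AK\kappa\le(1-\gamma)K.\tag{2}$$
From a Label Cover instance we build an MDP with three kinds of states.

- **Clients.** These are the $N$ triples $(v,\zeta,i)\in U'\times[m]^n\times[|E|^2]$. Each has initial mass $\kappa/N$. Action $a$ leads to the sink $\bot_a$.
- **Selectors.** These are the vertices $u\in U$, each with initial mass $\kappa\theta(K-1)/(\gamma|U|)$. Action $a$ stands for the label $\min(a,n)$. It draws a uniform edge $e=(u,v)$ at $u$ and computes the image $b$ of that label under $\psi_e$. It then moves to a uniform client $(v,\zeta,i)$ with $\zeta_b\le\theta m$.
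- **Sinks.** The absorbing states $\bot_1,\dots,\bot_A$ share the remaining initial mass equally. They have rewards $R(\bot_a)=(1-\gamma)Nr_a/(t\gamma\kappa)$.

All other rewards are zero. The construction has polynomial size, and its rewards lie in $[0,1]$ when $t\ge C|\mathcal S|$, where $C=\max_ar_a/(\gamma\kappa)$.

Given a policy, let $P_v$ be the law of the projected label $b$ when $e=(u,v)$ is a uniform edge at $v$ and $u$ plays $\pi_u$. Define the *agreement*
$$\operatorname{agr}(\pi)=\frac1{|U'|}\sum_v\max_bP_v(b).$$

**Lemma 5.2.** This MDP is $K$-covered, and the following hold for every policy.

(a) Up to an additive constant independent of $\pi$, $tV^\pi=\sum_c\ell^\pi(c)\langle r,\pi_c\rangle$, where the sum is over clients.

(b) The client loads depend only on the selectors' actions. Their average is $\ell_\theta$, and
$$\frac1N\sum_c(\ell^\pi(c)-\ell_\theta)^2\le \frac{K^2}{4}\operatorname{agr}(\pi).$$

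(c) Some labeling satisfies at least an $\operatorname{agr}(\pi)$ fraction of the edges.

(d) If the selectors play a labeling that satisfies all edges, then $\theta N$ clients have load $K$ and the others have load $1$.

A planner that cannot solve Label Cover thus leaves the loads nearly equal. The next lemma computes what it loses. Here $o(1)$ refers to $|E|\to\infty$.

**Lemma 5.3.** Let the client penalties be independent copies of a random penalty $\Omega$, with $\bar\omega=\mathbb E\,\omega(\Omega)\in(0,\infty)$ and $\mathbb E\,\omega(\Omega)^2\le2\bar\omega^2$. Let the other penalties have uniformly bounded expected range. Fix $\varepsilon>0$ and put $\delta=(\varepsilon/(2K))^2$. If the Label Cover instance is satisfiable, then with probability $1-o(1)$ every policy with $\operatorname{agr}(\pi)\le\delta$ has error greater than
$$\big(\mathbb E\,J_\Omega(\theta,r)-\varepsilon\bar\omega\big)|\mathcal S|.$$

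The soundness $\delta$ does not depend on the penalty or on $A$. We may therefore choose the number of actions after the alphabet size.

### 5.2 Fixed Penalties

**Theorem 5.4.** For every $\varepsilon>0$ there is an $A_0$ with the following property. For each $A\ge A_0$ and each nonconstant penalty $\Omega$, there is a constant $C$ such that, if $t\ge C|\mathcal S|$ and $\Omega_s=\Omega$ at every state, it is NP-hard to achieve error
$$\big(\Gamma_K(\Omega)-\varepsilon\,\omega(\Omega)\big)|\mathcal S|$$
on $K$-covered MDPs.

In particular, for weight decay with $\lambda=t/(C|\mathcal S|)$, achieving error $(c_2(K)-\varepsilon)\Lambda$ is NP-hard.

### 5.3 Exponential Noise

Random perturbations often remove worst-case hardness. Here they leave the constant unchanged.

**Theorem 5.5.** For every $\varepsilon>0$ and every sufficiently large $A$, there is a constant $C$ with the following property. Let $t\eta\ge C|\mathcal S|$, and draw the FTPL noise independently of the MDP. Suppose a randomized polynomial-time algorithm achieves error at most
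$$(c_1(K)-\varepsilon)\Lambda$$
on every $K$-covered MDP, with probability at least $\varepsilon$ over the noise and its own coins. Then NP = RP.

### 5.4 Comparison to Existing Guarantees

For linear penalties on $K$-covered MDPs, the results compare as follows.

| Oracle | Worst-case error divided by $\Lambda$ |
|---|---|
| An arbitrary stationary point | $K-1$ |
| Ignoring the noise | at most $1$ |
| Algorithm 1 | at most $c_1(K)$ |
| Any polynomial-time algorithm, unless NP = RP | at least $c_1(K)$ |

Guha (2024) uses the average regret bound of Suggala & Netrapalli (2020),
$$O\!\left(\eta d^2DL^2+\frac{dD}{\eta T}+\alpha\right).$$
Here $d=A|\mathcal S|$, $D$ is a diameter, $L$ is a Lipschitz constant and $\alpha$ is the oracle error. The middle term tends to zero only if $\eta T/d\to\infty$, which places the last round in the regime of Theorem 5.5. An efficient oracle then has worst-case error of order $|\mathcal S|\ln A/\eta$.

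Under the proposed tuning $\eta=1/(L\sqrt{Td})$, and for horizons polynomial in $|\mathcal S|$, this error grows like $\sqrt T$. The stated rate requires it to shrink like $1/\sqrt T$. Replacing Projected Gradient Descent by another efficient optimizer therefore cannot repair the guarantee.

## 6 Extensions

### 6.1 Few Actions and Unrestricted Mismatch

Both $c_1(K)$ and $c_2(K)$ tend to $1$ as $K$ grows. In this limit we can also find the exact answer for each fixed number of actions.

**Theorem 6.1.** Fix $\gamma$, $A\ge2$ and $\varepsilon>0$, and allow arbitrary initial distributions.

(a) Let $\Omega_s=\Omega$ be any nonconstant penalty. For a suitable $C$ and $t\ge C|\mathcal S|$, achieving error $(1-\varepsilon)\Lambda$ is NP-hard.

(b) For FTPL noise, a suitable $C$ and $t\eta\ge C|\mathcal S|$, no randomized polynomial-time algorithm achieves error $(H_A-1-\varepsilon)|\mathcal S|/\eta$ with probability at least $\varepsilon$ on every MDP, unless NP = RP.

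Ignoring the penalty gives error at most $\Lambda$ in (a), and expected error at most $(H_A-1)|\mathcal S|/\eta$ in (b).

Unless P = NP, the only convex penalties that can be charged once per state while keeping planning tractable are therefore the constants.

### 6.2 The Environment Player

Guha's FTPL+ perturbs the environment's objective by a linear function of the kernel $W$. Consider an MDP with one action and a rectangular set $\mathcal W=\prod_s\mathcal W_s$, where each $\mathcal W_s$ is the convex hull of $A$ given distributions. The oracle must minimize $tV_W-\langle\sigma,W\rangle$.

**Corollary 6.2.** Let $\Lambda$ be the range of $\langle\sigma,W\rangle$ over $\mathcal W$. The upper bound $c_1(K)\Lambda$ and the lower bound of Theorem 5.5 hold for this problem, with kernels in place of policies.

## 7 Discussion and Limitations

For a linearly perturbed or weight-decayed value function, the mismatch coefficient sets an error floor for every efficient algorithm, and one convex program reaches that floor. The difficulty comes from charging the penalty once per state. With a single environment, charging it once per visit gives an ordinary regularized MDP.

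**Limitations.** Our lower bounds concern the oracle and the guarantees derived from its accuracy. They do not bound the regret of other online algorithms. The upper bound is for one environment. The hard instances use a nonuniform initial distribution, and attaining $c_1(K)$ or $c_2(K)$ uses a large constant number of actions. We do not know the exact threshold for two actions and finite $K$.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.
- N. Agarwal, A. Gonen, E. Hazan. Learning in non-convex games with an optimization oracle. *COLT*, 2019.
- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- E. Banijamali, Y. Abbasi-Yadkori, M. Ghavamzadeh, N. Vlassis. Optimizing over a restricted policy class in MDPs. *AISTATS*, 2019.
- S. Barman, O. Fawzi, P. Fermé. Tight approximation guarantees for concave coverage problems. *STACS*, 2021.
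- J. Bhandari, D. Russo. Global optimality guarantees for policy gradient methods. arXiv:1906.01786, 2019.
- G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. AMS*, 1957.
- U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.
- M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- E. Guha. Solving robust MDPs through no-regret dynamics. *TMLR*, 2024. arXiv:2305.19035.
- G. Guisewite, P. Pardalos. Algorithms for the single-source uncapacitated minimum concave-cost network flow problem. *J. Global Optim.*, 1991.
- E. Hazan, T. Koren. The computational power of optimization in online learning. *STOC*, 2016.
- G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
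- T. Kitamura, A. Ghosh, A. Ayoub, T. Chu, C. Szepesvári. Revisiting subgradient dominance in robust MDPs. arXiv:2604.21177, 2026.
- Y. Li. Computational hardness of static distributionally robust Markov decision processes. arXiv:2511.02224, 2025.
- G. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Math. Program.*, 1976.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- L. Steimle, D. Kaufman, B. Denton. Multi-model Markov decision processes. *IISE Trans.*, 2021.
- A. Suggala, P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. *ALT*, 2020.
- M. Tawarmalani, N. Sahinidis. Semidefinite relaxations of fractional programs via novel convexification techniques. *J. Global Optim.*, 2001.
- W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. *Math. Oper. Res.*, 2013.

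## A Proofs for the Oracle

### A.1 Proof of Proposition 4.1

(a) Let $Q_s^\pi$ be the vector of action values at $s$. The policy gradient formula and the performance difference lemma (Kakade & Langford, 2002) state that
$$\nabla_{\pi_s}V^\pi=d^\pi(s)Q_s^\pi,\qquad V^{\pi'}-V^\pi=\sum_sd^{\pi'}(s)\langle Q_s^\pi,\pi'_s-\pi_s\rangle.$$
If $\pi$ is stationary, convexity of $\Omega_s$ gives
$$t\,d^\pi(s)\langle Q_s^\pi,\pi'_s-\pi_s\rangle\le\langle\nabla\Omega_s(\pi_s),\pi'_s-\pi_s\rangle\le\Omega_s(\pi'_s)-\Omega_s(\pi_s).$$
Every ratio $d^{\pi'}(s)/d^\pi(s)$ lies in $[1/K,K]$, so
$$G(\pi')-G(\pi)\le\sum_s\left(\frac{d^{\pi'}(s)}{d^\pi(s)}-1\right)\big(\Omega_s(\pi'_s)-\Omega_s(\pi_s)\big)\le(K-1)\Lambda.$$

Parts (b) and (c) use one family of MDPs, with parameters $k,\kappa>0$ and $\beta\in(0,1)$. It has states $u,c$ and absorbing states $\bot_0,\bot_1$. Only $\bot_1$ has a reward, equal to $1$. Set $\mu(c)=\kappa$ and $\mu(u)=\kappa k/\gamma$, and split the remaining mass equally between the sinks.

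At $u$, the first action leads to $c$. The second leads to $\bot_1$ with probability $\gamma\beta$ and to $\bot_0$ otherwise. At $c$, the first action leads to $\bot_1$ and the second to $\bot_0$. If $x$ and $y$ are the probabilities of the first action at $u$ and $c$, then
$$V^\pi=\text{const}+\frac{\gamma\kappa}{1-\gamma}\big[(1+kx)y+k\beta(1-x)\big].$$

(b) Take $k=K-1$ and $t=(1-\gamma)/(\gamma\kappa)$. The loads of $u$ and $c$ are at most $K$. The sink loads tend to $1/(1-\gamma)<K$ as $\kappa\to0$, so the MDP is $K$-covered for small $\kappa$.

Put the penalty $(1+\beta)y$ at $c$ and none elsewhere. Then $G=\text{const}+kxy-k\beta x-\beta y$. Both partial derivatives are negative at $(0,0)$, so this point is a local maximum. Its error is at least $G(1,1)-G(0,0)=k-k\beta-\beta$, while $\Lambda=1+\beta$. Let $\beta\to0$.

Adding a constant to every entry of $\sigma$ makes it positive without changing errors. The inequalities above are strict, so a suboptimal local maximum exists on an open set of positive noise vectors.

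(c) Take $\gamma=0.99$, $\kappa=1/99$, $k=24$ and $\beta=7/8$, with uniform actions at the sinks. Up to a constant, $V^\pi-\|\pi\|_2^2$ equals
$$F(x,y)=(1+24x)y+21(1-x)-2(x-\tfrac12)^2-2(y-\tfrac12)^2.$$
The function $F(0,\cdot)$ is maximized at $3/4$, and $\partial_xF(0,3/4)=-1$. Hence $(0,3/4)$ is a local maximum. Finally, $F(1,1)-F(0,3/4)=24-21.125>2$. ∎

### A.2 Proof of Lemma 4.3

Write $\bar p=((1-\theta)p+\theta Kp')/\ell_\theta$. Expanding the first two conjugates gives
$$J_\Omega(\theta,r)=\max_{p,p'}\big\{\langle\ell_\theta r,\bar p\rangle-\Omega^*(\ell_\theta r)-(1-\theta)\Omega(p)-\theta\,\Omega(p')\big\}.$$
By the Fenchel–Moreau theorem, the supremum of the first two terms over $r\in\mathbb R^A$ is $\Omega(\bar p)$. Thus $\sup_{\theta,r}J_\Omega=\Gamma_K(\Omega)$.

Adding a constant to all entries of $r$ leaves $J_\Omega$ unchanged, so we may require $r\ge0$. Continuity lets us restrict to rational points with $0<\theta<1$. ∎

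### A.3 Proof of Lemma 4.4

The expression in Definition 4.2 vanishes at $\theta\in\{0,1\}$, so let $0<\theta<1$. The weight of $p$ in $\bar p$ is $h=(1-\theta)/\ell_\theta$, and $0<h<1-\theta$.

For linear $\Omega$, the expression equals $(1-\theta-h)(\Omega(p')-\Omega(p))$. The second factor has maximum $\omega(\Omega)$. The first is
$$1-\theta-h=\frac{K+1-\ell_\theta-K/\ell_\theta}{K-1},$$
which is largest at $\ell_\theta=\sqrt K$, where it equals $c_1(K)$.

For weight decay, let $p_0$ be the uniform distribution and $\varrho^2=1-1/A$. Then $\|p\|^2=1/A+\|p-p_0\|^2$ and $\omega(\Omega)=\lambda\varrho^2$. Put $x=\|p-p_0\|/\varrho$ and $x'=\|p'-p_0\|/\varrho$, both in $[0,1]$. By the triangle inequality, the expression divided by $\omega(\Omega)$ is at most
$$F=(hx+(1-h)x')^2-(1-\theta)x^2-\theta x'^2.$$
Equality holds when $p$ and $p'$ lie on the segment from $p_0$ to one vertex, so it suffices to maximize $F$.

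If $x\ge x'$, then $hx+(1-h)x'\le(1-\theta)x+\theta x'$, and Jensen's inequality gives $F\le0$. By homogeneity we may therefore take $x'=1$. With $z=1-x$,
$$F=2(1-\theta-h)z-(1-\theta-h^2)z^2.$$
The maximizing $z$ lies in $(0,1)$, and the maximum is
$$\frac{(1-\theta-h)^2}{1-\theta-h^2}=\frac{(1-\theta)(\ell_\theta-1)^2}{\ell_\theta^2-1+\theta}=\frac{(K-1)^2}{(2K-1)/\theta+K^2/(1-\theta)}.$$
The last denominator has minimum $(\sqrt{2K-1}+K)^2$ over $\theta$, which gives $c_2(K)$. ∎

### A.4 Proof of Theorem 4.5

We use a standard correspondence (Puterman, 1994, Section 6.9). For every policy, $q_s=d^\pi(s)\pi_s$ solves (1). Conversely, every nonnegative solution of (1) has this form for $\pi_s=q_s/|q_s|$.

Suppose $\mathcal K(\pi)\le K$. Write $\ell^\pi(s)=\ell_{\theta_s}$ with $\theta_s\in[0,1]$, and set $y_s=(1-\theta_s)\pi_s$ and $z_s=\theta_s\pi_s$. This point is feasible and has objective $G(\pi)$.

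The program maximizes a Lipschitz concave function over an explicit polytope. The ellipsoid method (Grötschel et al., 1988) therefore finds a feasible point with objective at least $G(\pi)-\varepsilon$ in the stated time. In the linear case it finds an exact optimum.

At the point found, $\sum_sR(s)|q_s|=V^{\hat\pi}$. For each state write $y_s=(1-\theta)p$ and $z_s=\theta p'$ with $p,p'\in\Delta$. Then $\hat\pi_s=((1-\theta)p+\theta Kp')/\ell_\theta$, so Definition 4.2 gives
$$\Omega_s(\hat\pi_s)\le\hat\Omega_s(y_s)+\hat\Omega_s(z_s)+\Gamma_K(\Omega_s).$$
Summing over states proves the theorem. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Lemma 5.2

No transition enters a selector, so each has load $1$. Together the selectors send discounted mass $\kappa\theta(K-1)$ to the clients. By biregularity, a fraction $P_v(b)/|U'|$ of this mass goes to vertex $v$ with projected label $b$. There it is spread over $\theta N/|U'|$ clients. Dividing by the initial mass $\kappa/N$ gives
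$$\ell^\pi(v,\zeta,i)=1+(K-1)\sum_bP_v(b)\,\mathbf 1[\zeta_b\le\theta m]\in[1,K].\tag{3}$$
At the sinks,
$$(1-\gamma)\,d^\pi(\bot_a)=\mu(\bot_a)+\frac{\gamma\kappa}{N}\sum_c\ell^\pi(c)\pi_c(a).\tag{4}$$
The last term is at most $\kappa K$, and $\mu(\bot_a)\ge1/(2A)$ by (2). The second inequality in (2) now bounds the sink loads by $K$. Thus the MDP is $K$-covered.

(a) Multiply (4) by $tR(\bot_a)/(1-\gamma)$ and sum over $a$.

(b) For uniform $\zeta$, the indicators in (3) are independent with mean $\theta$. For each $v$, the load therefore has mean $\ell_\theta$ and variance
$$(K-1)^2\theta(1-\theta)\sum_bP_v(b)^2\le\frac{K^2}4\max_bP_v(b).$$
Average over $v$.

(c) Label each $v$ by a maximizer of $P_v$, and draw the label of each $u$ from $\pi_u$. The expected fraction of satisfied edges is $\operatorname{agr}(\pi)$.

(d) Every $P_v$ is now a point mass, so the claim follows from (3). ∎

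### B.2 Proof of Lemma 5.3

Write $\omega_s=\omega(\Omega_s)$. For each client define
$$\phi_c(\ell)=\Omega_c^*(\ell r)-\ell\max_ar_a\qquad(\ell\ge0).$$
This is a maximum of nonincreasing affine functions, and its values lie in $[-\max\Omega_c,-\min\Omega_c]$. By convexity, its slopes on $[1,\infty)$ are at least $\phi_c(1)-\phi_c(0)\ge-\omega_c$. Hence $\phi_c$ is $\omega_c$-Lipschitz there.

By Lemma 5.2(b), $\sum_c\ell^\pi(c)=N\ell_\theta$ for every policy. Together with Lemma 5.2(a), this gives a constant $B$ with
$$G(\pi)\le B+\sum_c\phi_c(\ell^\pi(c))-\sum_{s\text{ not a client}}\Omega_s(\pi_s).$$
Equality holds when each client acts optimally for its load, and doing so changes no client load.

Let $\pi^\circ$ play a fixed satisfying labeling at the selectors and act optimally at the clients. Its client loads $\ell^\circ(c)$ do not depend on the penalties. For every $\pi$,
$$G(\pi^\circ)-G(\pi)\ge\sum_c\big[\phi_c(\ell^\circ(c))-\phi_c(\ell_\theta)\big]-\sum_c\omega_c\,|\ell^\pi(c)-\ell_\theta|-\sum_{s\text{ not a client}}\omega_s.$$
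We bound the three sums in turn.

The first has independent terms, each bounded in absolute value by the corresponding $\omega_c$. By Lemma 5.2(d), its expectation is $N\,\mathbb EJ_\Omega(\theta,r)$. Its variance is at most $2N\bar\omega^2$. By Chebyshev's inequality, it is within $o(N)$ of its expectation with probability $1-o(1)$.

For the second, the law of large numbers gives $\sum_c\omega_c^2\le4N\bar\omega^2$ with probability $1-o(1)$. On this event, Cauchy–Schwarz and Lemma 5.2(b) bound the sum by
$$\sqrt{4N\bar\omega^2}\,\sqrt{NK^2\delta/4}=\tfrac12\varepsilon\bar\omega N,$$
simultaneously for all policies with $\operatorname{agr}(\pi)\le\delta$.

The third has $O(|E|)$ terms, while $N\ge|E|^2$. By Markov's inequality it is $o(N)$ with probability $1-o(1)$. Since $|\mathcal S|=(1+o(1))N$, the lemma follows. ∎

### B.3 Proof of Theorem 5.4

Take $\delta$ from Lemma 5.3 with $\varepsilon/2$ in place of $\varepsilon$, and let $A_0$ be at least the alphabet size in Theorem 5.1. Given $\Omega$, use Lemma 4.3 to choose $\theta$ and $r$ with
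$$J_\Omega(\theta,r)\ge\Gamma_K(\Omega)-\tfrac12\varepsilon\,\omega(\Omega).$$
Given a Label Cover instance, build the MDP, run the supposed oracle, and accept if its output has agreement greater than $\delta$.

A deterministic penalty meets the hypotheses of Lemma 5.3, so all sufficiently large satisfiable instances are accepted. By Lemma 5.2(c), no instance of value at most $\delta$ is accepted. This solves the problem of Theorem 5.1 in polynomial time. ∎

### B.4 Proof of Theorem 5.5

We may assume $\varepsilon<c_1(K)$. Multiplying $G$ by $\eta$ reduces to noise of rate $1$ and weight $t\eta$.

By memorylessness, the range of $A$ independent exponential variables has the law of the maximum of $A-1$ of them. That maximum has mean $\bar\omega=H_{A-1}$ and variance $\sum_{j<A}j^{-2}\le\min\{2,\bar\omega^2\}$. Thus Lemma 5.3 applies, and $\Lambda/|\mathcal S|\to\bar\omega$ in probability.

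Let $\sigma_1,\dots,\sigma_A$ be the noise at a client, and let $Z=\max_{a\ge2}\sigma_a$. For $r=(g,0,\dots,0)$, the function from Appendix B.2 is
$$\phi(\ell)=\max\{\sigma_1,\ Z-\ell g\},\qquad\text{and}\qquad J_\Omega=(1-\theta)\phi(1)+\theta\phi(K)-\phi(\ell_\theta).\tag{5}$$
Put $f(\ell)=\max\{0,\bar\omega-\ell g\}$. Then
$$\mathbb E|\phi(\ell)-f(\ell)|\le\mathbb E\sigma_1+\mathbb E|Z-\bar\omega|\le1+\sqrt2<3.$$

Choose $\theta=1/(\sqrt K+1)$, so that $\ell_\theta=\sqrt K$, and choose $g=\bar\omega/\sqrt K$. Then $f(K)=f(\ell_\theta)=0$ and $(1-\theta)f(1)=c_1(K)\bar\omega$. Hence
$$\mathbb EJ_\Omega>c_1(K)\bar\omega-6.$$
By continuity this also holds for nearby rational $\theta$ and $g$.

Take $\delta$ from Lemma 5.3 with $\varepsilon/4$ in place of $\varepsilon$. Let $A$ be at least the corresponding alphabet size, and large enough that $6\le\varepsilon\bar\omega/4$. On a satisfiable instance, with probability $1-o(1)$, every policy of agreement at most $\delta$ has error greater than
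$$(c_1(K)-\varepsilon/2)\,\bar\omega|\mathcal S|\ge(c_1(K)-\varepsilon)\Lambda.$$

Now build the MDP, draw the noise, run the supposed algorithm, and accept if the agreement exceeds $\delta$. The polynomially many noise digits that it reads can be sampled in polynomial time with $o(1)$ statistical error. Satisfiable instances are accepted with probability at least $\varepsilon-o(1)$. Instances of value at most $\delta$ are never accepted. Hence NP ⊆ RP. ∎

## C Proofs for the Extensions

### C.1 Proof of Theorem 6.1

Replace each selector by a complete binary tree with $j$ levels of decision states, where $2^j\ge n$. The first action goes left and all others go right. Assign labels to the $2^j$ exits so that every label occurs. An exit moves to the clients exactly as its label did before.

Give the root $\gamma^{1-j}$ times the selector's initial mass, and give the other tree states mass zero. Shrink $\kappa$ so that the sinks retain positive mass. The clients are now reached after $j$ steps and receive the same discounted mass as before.

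A policy induces a distribution over labels in each tree. With agreement defined from these distributions, equation (3) and parts (a)–(d) of Lemma 5.2 still hold. There are still $O(|E|)$ states other than clients, so Lemma 5.3 holds too. The reductions of Appendices B.3 and B.4 therefore apply for every $A\ge2$, with $K$ a free constant. It remains to let $K$ grow.

(a) In Definition 4.2 let $p$ minimize $\Omega$, let $p'$ maximize it, and set $\theta=K^{-1/2}$. As $K\to\infty$, we have $\theta\to0$ and the load-weighted average tends to $p'$. Hence $\Gamma_K(\Omega)\to\omega(\Omega)$.

(b) In (5) set $\theta=K^{-1/2}$ and $g=K^{-1/4}$, with $K$ a fourth power. Then $g\to0$ and $\ell_\theta g\to\infty$. Dominated convergence gives
$$\mathbb EJ_\Omega\to\mathbb E\max_a\sigma_a-\mathbb E\sigma_1=H_A-1.$$

For the upper bound in (b), choose a maximizer $\pi$ of $V^\pi$ without looking at the noise. Its error is at most $\sum_s(\max_a\sigma_{s,a}-\langle\sigma_s,\pi_s\rangle)$, which has mean $(H_A-1)|\mathcal S|/\eta$. ∎

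### C.2 Proof of Corollary 6.2

Regard the distributions that generate $\mathcal W_s$ as the transition rows $P(\cdot\mid s,a)$ of an MDP, and replace $R$ by $1-R$. Every policy yields a kernel in $\mathcal W$ with the same loads. Conversely, a policy inducing a given kernel can be found by linear programming.

Up to a constant, the environment's problem is then Definition 3.1 with linear penalties $-\langle\sigma'_s,\cdot\rangle$, where $\sigma'_{s,a}=\sum_{s'}\sigma_{s,s'}P(s'\mid s,a)$. The total range is $\Lambda$, so Theorem 4.5 gives the upper bound.

For the lower bound, apply this correspondence to the MDP of Section 5.1. At a client, $\sigma'_{c,a}=\sigma_{c,\bot_a}$, and these are independent exponential variables. At every other state the expected range is at most $\sum_a\mathbb E\sigma'_{s,a}=A/\eta$. After rescaling by $\eta$, the hypotheses of Lemma 5.3 hold and the proof in Appendix B.4 applies unchanged. ∎
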